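# Fitting Spherical Gaussian Mixtures Takes Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Given samples from a mixture of $k$ identity-covariance Gaussians in $\mathbb R^d$, how long does it take to find a mixture of such Gaussians within total variation $\varepsilon$? The best known bound is $\mathrm{poly}(d)\,(k/\varepsilon)^{O(\log^2k)}$, and whether polynomial time is possible has remained open. We show that it is not, unless $\mathrm{NP}=\mathrm{RP}$, however many components the fitted mixture may have. Under the randomised exponential time hypothesis, time $(1/\varepsilon)^{\Omega(\log k/\log\log k)}$ is necessary when $\varepsilon$ is polynomially small in $k$. We then give an algorithm that runs in time $\mathrm{poly}(d)\,((\log k)/\varepsilon)^{O(\log k)}$, assumes nothing about the means or the weights, and returns $O(k\varepsilon^{-2}\log(1/\varepsilon))$ components. For polynomially small $\varepsilon$, the two exponents agree up to a factor of order $\log\log k$.

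## 1 Introduction

Gaussian mixtures are among the oldest latent variable models. Their likelihood is not concave in the means, and a classical remedy is to leave the number of components free and optimise over all mixing distributions (Kiefer and Wolfowitz, 1956). The problem becomes convex, and it still has a finite mixture as a solution (Lindsay, 1983). This suggests that the difficulty of fitting a mixture might disappear once extra components are allowed. We study that possibility in high dimension, in the favourable case where the model is correct.

### 1.1 Gaussian location mixtures

Let $\varphi_\theta$ be the density of $\mathcal N(\theta,I_d)$. A *mixing distribution* $G$ on $\mathbb R^d$ defines the density
$$p_G(x)=\int\varphi_\theta(x)\,dG(\theta).$$
When $G$ has at most $k$ atoms, we call $p_G$ a *$k$-mixture*, and we call the atoms its *means*.

A *learner* receives $d$, $k$, $\varepsilon$ and independent observations from an unknown $k$-mixture. With probability at least $2/3$, it must return a distribution within total variation distance $\varepsilon$ of that mixture. It is

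- *proper* if the output is a $k$-mixture;
- *semi-proper* if the output is $p_{\hat G}$ for some mixing distribution $\hat G$;
- *improper* if the output is unrestricted.

A semi-proper learner may describe $\hat G$ in any way, but the time needed to draw one point from $\hat G$ counts towards its running time. This kind of output is what is needed whenever the latent variable itself is used, as in empirical Bayes.

Throughout, $k\ge3$ and $\varepsilon\le1/2$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. Upper bounds count arithmetic operations, with Gaussian draws, elementary functions and eigendecompositions available at polynomial cost. Lower bounds concern randomised Turing machines, which may read as many bits of each observation as their time allows. The *randomised exponential time hypothesis* (rETH) states that 3-SAT on $v$ variables has no randomised algorithm running in time $2^{o(v)}$.

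### 1.2 Learning algorithms and their cost

With unlimited time, $\tilde O(kd/\varepsilon^2)$ observations suffice (Ashtiani et al., 2020). Proper learners are known that run in polynomial time for fixed $k$ (Acharya et al., 2014; He and Cheng, 2026). In fixed dimension, the nonparametric maximum likelihood estimator can be approximated with explicit guarantees (Gupta and Mukherjee, 2026).

When both $k$ and $d$ grow, Diakonikolas and Kane (2020) gave a semi-proper learner with running time $\mathrm{poly}(d)(k/\varepsilon)^{O(\log^2k)}$. To our knowledge it is still the fastest (see the discussion in Chewi et al., 2025). Polynomial time has been reached in two special cases. Liu and Li (2022) treat well-separated means. Diakonikolas and Kane (2024) treat means in a ball of radius $O(\sqrt{\log k})$, with an improper output.

Existing lower bounds address other questions. Those of Diakonikolas et al. (2017) and Bruna et al. (2021) rely on very elongated components. Regev and Vijayaraghavan (2017) consider recovering the means, which a learner need not do. Tosh and Dasgupta (2018) consider maximum likelihood on arbitrary data with a prescribed number of components.

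**Contributions.** The question we address is: *does allowing extra components make spherical mixtures tractable to fit?*

- We prove that *semi-proper learning is impossible in polynomial time unless* $\mathrm{NP}=\mathrm{RP}$. The hard mixtures have their means in the unit ball, so they can be learned improperly in polynomial time.
- Under rETH, we show that *polynomially many observations force stretched-exponential time*, and that *quasi-polynomial time is necessary however many are available*.
- We give an algorithm that *lists approximations of all the non-negligible means of an arbitrary $k$-mixture*.
- We deduce a *semi-proper learner with a nearly optimal exponent*. For $\varepsilon=1/k$, its time is $\mathrm{poly}(d)\,k^{O(\log k)}$, against a lower bound of $k^{\Omega(\log k/\log\log k)}$. For constant $\varepsilon$, it returns $O(k)$ components in time $\mathrm{poly}(d)\,k^{O(\log\log k)}$. The previous bound was $\mathrm{poly}(d)\,k^{O(\log^2k)}$ in both cases.

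## 2 Can a spherical mixture be fitted in polynomial time?

Hardness proofs for proper learning usually read the solution of a hard problem off the fitted model (Pitt and Valiant, 1988). Here we cannot exploit a limit on the size of the model. We will instead arrange that most of the mass of *any* good mixing distribution lies near solutions. The true means must then be solutions too, and the reduction has to sample the mixture without knowing any of them.

### 2.1 On solutions that can be simulated locally

We start from systems of $N$ quadratic equations in $N$ unknowns over $\mathbb F_2$:
$$\sum_{a,b}Q^h_{ab}\,\xi_a\xi_b=\beta_h,\qquad h=1,\dots,N.\tag{1}$$
Linear terms are included, since $\xi_a^2=\xi_a$. A 3-CNF formula reduces to such a system with $N$ linear in its number of variables and clauses, by using one unknown per gate.

The next encoding is of a kind familiar from zero-knowledge proofs and private circuits (Dwork et al., 1992; Ishai et al., 2003). We give a direct construction.

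**Proposition 1.** *Given a system (1) and an integer $t\ge1$, one can build in time $\mathrm{poly}(N,t)$ at most $d$ constraints on $d$ binary variables, where $Nt\le d\le108(Nt)^3$, with the following properties.*

1. *Each constraint involves at most three variables and allows at most four patterns on them. Every variable is involved in some constraint.*
2. *Any assignment satisfying all the constraints yields a solution of (1) in polynomial time.*
3. *If (1) is solvable, there is a distribution $\nu$ on satisfying assignments whose marginal on any given set of at most $t$ variables can be sampled in time $\mathrm{poly}(N,t)$, without knowing a solution.*

*Proof.* Let $m=2t+1$. Introduce *shares* $s_{a,i}$ for $a\le N$ and $i\le m$. For each $h$, introduce a binary matrix $M^h$ with $m$ columns and one row for each ordered pair of shares. We require that

- the row of $M^h$ indexed by $(s_{a,i},s_{b,j})$ sums to $Q^h_{ab}s_{a,i}s_{b,j}$;
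- the first column of $M^h$ sums to $\beta_h$, and the other columns sum to zero.

Add a variable for every partial sum along every row and column. The requirements then become constraints that each express one variable as a function of at most two others. There are $d=Nm+3N^3m^3$ variables and at most $3N^3m^3$ constraints. This gives property 1.

Summing $M^h$ first by rows and then by columns shows that $\xi_a=\sum_i s_{a,i}$ solves (1). This gives property 2.

Now let $\xi$ be a solution. Define $\nu$ by drawing the shares uniformly subject to $\sum_i s_{a,i}=\xi_a$, and then drawing the matrices independently and uniformly subject to their row and column sums. These sums are compatible because $\xi$ solves (1).

Consider at most $t$ variables. Each is either a share or a function of one row or one column, which we mark. In every matrix, choose one unmarked row and one unmarked column. The entries outside the chosen lines are independent uniform bits, independent of the shares. A marked line is determined by these bits and by its prescribed sum. Our variables are therefore a known function of uniform bits and of at most $2t$ shares. Since $m>2t$, those shares are also independent and uniform. ∎

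### 2.2 From local simulation to lower bounds

Identify assignments with vectors $y\in\{-1,1\}^d$, and place the means at the points $ry$ for a small $r>0$. An observation then depends on only a few coordinates of $y$, so it can be simulated. Each constraint nevertheless has an effect on the density that is polynomial in $r$, so an accurate fit has to respect it.

**Theorem 1.** *The following statements hold even when the means are known to lie in the unit ball.*

1. *If a semi-proper learner runs in time $\mathrm{poly}(d,k,1/\varepsilon)$, then $\mathrm{NP}=\mathrm{RP}$.*
2. *Under rETH, no semi-proper learner uses $\mathrm{poly}(d,k,1/\varepsilon)$ observations and runs in time $\exp((dk/\varepsilon)^{o(1)})$.*
3. *There are absolute constants $c,C>0$ with the following property. Let $\varepsilon=\varepsilon(k)$ be computable in time $\mathrm{poly}(k)$, with $k^{-O(1)}\le\varepsilon\le(\log k)^{-C}$ for large $k$. Under rETH, no semi-proper learner of accuracy $\varepsilon$ runs in time*
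$$\mathrm{poly}(d)\,(1/\varepsilon)^{c\log k/\log\log k}.$$

*Statements 1 and 3 also hold for learners that list the components of a mixture of spherical Gaussians $\mathcal N(\theta_j,\sigma_j^2I_d)$ with arbitrary variances.*

*Proof.* Appendix A contains the full argument. Carathéodory's theorem replaces $\nu$ by a distribution with $d^{O(t)}$ atoms and the same $t$-wise marginals. We simulate $(1/\varepsilon)^{\Omega(t)}$ observations of the resulting mixture, run the learner, and round one draw from $\hat G$ to a satisfying assignment. ∎

**Does a neural decoder help?** Consider a deep latent variable model $x\mid z\sim\mathcal N(m(z),\Sigma(z))$. Mattei and Frellsen (2018) impose a floor on the eigenvalues of $\Sigma(z)$ to keep its likelihood bounded, and treat it as a nonparametric mixture. If the floor is the true noise level, so that $\Sigma(z)\succeq I_d$, the model equals $p_{\hat G}$. Here $\hat G$ is the law of $m(z)+(\Sigma(z)-I_d)^{1/2}g$, with $g$ standard Gaussian. Theorem 1 therefore applies to every architecture and training method that respects this floor.

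**Why is a quasi-polynomial algorithm still possible?** The reduction can simulate only a limited number of observations. A learner that asks for more can see marginals of order greater than $t$, which reveal the means. The next section exploits this.

## 3 Fitting mixtures using random tensor contractions

Fix $w\in(0,1]$, and call a mean *heavy* if its weight is at least $w$. Our basic step takes a point $c$ within distance $r$ of a heavy mean $\mu$. With probability $k^{-O(1)}$, it returns a point within distance $r/2$ of $\mu$.

### 3.1 Halving the distance to a mean

Let $u$ be the direction of $\mu-c$. We first find a tensor of order $J=O(\log k)$ that is correlated with $u^{\otimes J}$, and then extract $u$ from it. Set
$$J=\lceil28\log_3(216k)\rceil,\quad\sigma^2=\frac{2J}{r^2},\quad\beta=\frac{2^{-J}}{4J},\quad B=\frac{kd(1+\sigma^2)^J}{\beta},\quad\eta=\frac{w\beta^2}{2}.$$

We use Gaussian cloning (see e.g. Brennan et al., 2018). Given an observation $x$, draw independent $\zeta_1,\dots,\zeta_{2J}\sim\mathcal N(0,2JI_d)$, with average $\bar\zeta$, and put
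$$z_l=(x-c+\zeta_l-\bar\zeta)/r.$$
A covariance computation shows that, given the mean $\mu_i$ that generated $x$, these *clones* are independent with law $\mathcal N((\mu_i-c)/r,\sigma^2I_d)$.

> **Algorithm 1: one halving step**
>
> **Inputs:** a centre $c$, a radius $r$, and the parameters $k,w$.
>
> 1. With probability $1/2$, return $c$.
> 2. Set $A_0=1$. For $j=1,\dots,J$:
>    - Clone $\lceil2JB^4/\eta^2\rceil$ fresh observations. For each, form $U=A_{j-1}(z_1\otimes\dots\otimes z_{j-1})\otimes z_j$. Form $U'$ in the same way from $z_{J+1},\dots,z_{J+j}$.
>    - Project $U$ and $U'$ onto the ball of radius $B$, obtaining $\tilde U$ and $\tilde U'$. Let $\hat\Gamma$ be the symmetrised sample average of $\tilde U\tilde U'^{\top}$.
>    - Let the rows of $\Pi_j$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $\hat\Gamma$ (all of them if there are fewer). Set $A_j=\Pi_j(A_{j-1}\otimes I_d)$.
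> 3. Choose uniformly a row $T\in(\mathbb R^d)^{\otimes J}$ of $A_J$ and a slot $l\le J$. Contract every other slot of $T$ with an independent standard Gaussian vector, obtaining $v\in\mathbb R^d$.
> 4. Return $c\pm\frac{3r}{4}\,v/|v|$ with a random sign (or $c$ if $v=0$).

Each $A_j$ has at most $k$ rows, which are orthonormal. It is never stored: it is applied to a product of vectors by applying $\Pi_1,\dots,\Pi_j$ in turn. The vector $v$ is obtained from $d$ such evaluations.

These iterated projections are due to Liu and Li (2022), and were developed further by Diakonikolas and Kane (2024). We add the truncation of two conditionally independent copies. It bounds the influence of distant means while keeping the rank of the target matrix at most $k$.

**Proposition 2.** *Let $\mu$ be a heavy mean with $r/2<|\mu-c|\le r$, and let $u=(\mu-c)/|\mu-c|$. With probability at least $1/2$, step 2 gives $|A_Ju^{\otimes J}|\ge1/2$.*

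*Proof.* Condition on $A_{j-1}$. Let $\pi_i$ be the weight of the $i$-th component, and let $m_i$ be the expectation of $\tilde U$ under that component. Given the component, $\tilde U$ and $\tilde U'$ are independent and identically distributed. Hence
$$\Gamma:=\mathbb E\hat\Gamma=\sum_i\pi_i\,m_im_i^\top$$
has rank at most $k$. Moreover $\mathbb E|\hat\Gamma-\Gamma|^2\le\eta^2/(2J)$. With probability at least $1/2$, we therefore have $|\hat\Gamma-\Gamma|\le\eta$ in all $J$ rounds. Assume that this holds.

By Weyl's inequality, every unit vector $e$ orthogonal to the rows of $\Pi_j$ satisfies $e^\top\hat\Gamma e\le\eta$, and so $e^\top\Gamma e\le2\eta$. The vector $m_i$ belonging to $\mu$ is thus within $\sqrt{2\eta/w}=\beta$ of the row space of $\Pi_j$.

Put $\theta=(\mu-c)/r$. Under this component, the second moment matrix of a clone is at most $(1+\sigma^2)I_d$, so $\mathbb E|U|^2\le kd(1+\sigma^2)^J$. Truncation changes the expectation of $U$ by at most $\mathbb E|U|^2/B\le\beta$. It follows that
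$$\mathbb EU=(A_{j-1}\theta^{\otimes(j-1)})\otimes\theta$$
is within $2\beta$ of the row space of $\Pi_j$. Dividing by $|\theta|^j\ge2^{-J}$ gives
$$|A_ju^{\otimes j}|\ge|A_{j-1}u^{\otimes(j-1)}|-\frac1{2J}.$$
Summing over $j$ proves the claim. ∎

Some row $T$ of $A_J$ then satisfies $\langle T,u^{\otimes J}\rangle^2\ge1/(4k)$. Random contractions are a standard tool in tensor optimisation (e.g. Khot and Naor, 2008). At logarithmic order they recover a prescribed direction from this weak correlation, with no loss in the dimension and no further assumption on $T$.

**Proposition 3.** *Let $|u|=1$, $|T|=1$ and $\langle T,u^{\otimes J}\rangle^2\ge1/(4k)$. Let $v$ be the random contraction of $T$ in step 3, and let $v_\perp$ be its part orthogonal to $u$. Then*
$$\mathbb P\big(\langle v,u\rangle^2>9|v_\perp|^2\big)\ge105^{-J}.$$

*Proof.* Let $(g_j)_{j\ne l}$ be the Gaussian vectors, and define
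$$W=\prod_{j\ne l}\langle g_j,u\rangle^2,\qquad Y=W\big(\langle v,u\rangle^2-9|v_\perp|^2\big).$$
Write $T=\sum_{S\subseteq\{1,\dots,J\}}T_S$, where $T_S$ is obtained by projecting the slots in $S$ onto $u^\perp$ and the other slots onto $\mathbb Ru$. This decomposition is orthogonal.

The matrix $\mathbb E[\langle g,u\rangle^2gg^\top]=I_d+2uu^\top$ has eigenvalue $3$ on $\mathbb Ru$ and $1$ on $u^\perp$. Consequently,
$$\mathbb E[W\langle v,u\rangle^2\mid l]=\sum_{S\not\ni l}3^{J-1-|S|}|T_S|^2,\qquad\mathbb E[W|v_\perp|^2\mid l]=\sum_{S\ni l}3^{J-|S|}|T_S|^2.$$
Averaging over $l$ gives
$$\mathbb EY=3^{J-1}\sum_S3^{-|S|}\Big(1-\frac{28|S|}{J}\Big)|T_S|^2.$$
The empty set contributes at least $1/(4k)$ to the sum. Negative terms have $|S|>J/28$, so together they contribute at least $-27\cdot3^{-J/28}\ge-1/(8k)$. Hence $\mathbb EY\ge3^{J-1}/(8k)\ge1$.

For any matrix $M$, the singular value decomposition and Jensen's inequality give $\mathbb E|Mg|^8\le105|M|^8$. Applying this to one slot at a time yields $\mathbb E|v|^8\le105^{J-1}$. Also $\mathbb EW^4=105^{J-1}$. Since $|Y|\le9W|v|^2$, the Cauchy–Schwarz inequality gives $\mathbb EY^2\le105^J$. Finally, $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$. ∎

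**Proposition 4.** *If a heavy mean $\mu$ satisfies $|\mu-c|\le r$, then Algorithm 1 returns a point within $r/2$ of $\mu$ with probability at least $\alpha:=105^{-J}/(8k)=k^{-O(1)}$. Its running time is $\mathrm{poly}(d,1/w)\,(2+\sqrt{\log k}/r)^{O(\log k)}$.*

*Proof.* If $|\mu-c|\le r/2$, step 1 succeeds with probability $1/2$. Otherwise, with probability at least $\alpha$, the algorithm passes step 1, the event of Proposition 2 occurs, a suitable row is chosen, the event of Proposition 3 occurs, and the sign is correct. The chosen unit vector is then within $1/3$ of $u$. The error is at most
$$\frac{3r}{4}\cdot\frac13+\Big|\frac{3r}4-|\mu-c|\Big|\le\frac r2.$$
The running time is polynomial in $d$, $k$, $B$ and $1/\eta$. ∎

### 3.2 Listing the means

Repeating Algorithm 1 multiplies the number of candidates by $k^{O(1)}$ at each scale. At scales above $\sqrt{\log(k/w)}$, fresh observations can be used to discard the surplus, so only the finer scales are costly.

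**Theorem 2.** *Let $\rho>0$ and $w\in(0,1]$. Given observations from any $k$-mixture, one can compute in time*
$$\mathrm{poly}(d,1/w)\,\Big(2+\frac{\sqrt{\log(k/w)}}{\rho}\Big)^{O(\log k)}$$
*a list that, with probability at least $0.9$, contains a point within distance $\rho$ of every heavy mean.*

*Proof.* See Appendix B. We begin with a list of observations and alternate halving steps with nearest-neighbour pruning. At the finer scales we run independent chains of halving steps. ∎

In particular, accuracy $\sqrt{\log(k/w)}$ is reached in polynomial time, without any separation or boundedness assumption.

### 3.3 From a list to a small mixture

As in Diakonikolas and Kane (2020), it remains to solve a convex problem for the weights on the list. A greedy procedure, in the spirit of Li and Barron (1999), then reduces the number of components.

**Theorem 3.** *There is a semi-proper learner that runs in time*
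$$\mathrm{poly}(d)\,\Big(\frac{\log k}{\varepsilon}\Big)^{O(\log k)}$$
*and returns a mixture of $O(k\varepsilon^{-2}\log(1/\varepsilon))$ identity-covariance Gaussians.*

*Proof.* See Appendix C. Stochastic ascent on the likelihood gives an approximate form of the first-order condition of Lindsay (1983). That condition controls the total variation error even though the light components are missing from the list. ∎

## 4 Conclusion

Extra components do not make spherical Gaussian mixtures fittable in polynomial time, unless $\mathrm{NP}=\mathrm{RP}$. At accuracy $\varepsilon=1/k$, and under rETH, the best running time of a semi-proper learner is $\mathrm{poly}(d)\,k^{(\log k)^{1+o(1)}}$. The obstacle is the requirement to exhibit a mixing distribution, since the same hard instances have polynomial-time improper learners.

Three questions are left open. A factor of order $\log\log k$ separates our two exponents. For constant $\varepsilon$, our upper bound is $k^{O(\log\log k)}$ and we have no superpolynomial lower bound. Finally, Theorem 1 does not cover fitted components with unrestricted covariance matrices.

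## Appendix A. Proof of Theorem 1

Fix a system (1) with $N$ large, an integer $t$, and the encoding of Proposition 1. Suppose that
$$k\ge(2d)^t,\qquad\varepsilon\le(2d)^{-20},\tag{2}$$
and put $r=\varepsilon^{1/10}$. Note that $2dr\le\varepsilon^{1/20}\le1/(2d)$.

**The target mixture.** Assume that the system is solvable. The marginals of $\nu$ on at most $t$ variables are determined by the expectations of $\prod_{j\in S}y_j$ for $1\le|S|\le t$. There are fewer than $(d+1)^t$ such sets. By Carathéodory's theorem, some distribution $\nu'$ on at most $(d+1)^t\le k$ satisfying assignments has the same marginals.

Let $G$ be the law of $ry$ for $y\sim\nu'$. Then $p_G$ is a $k$-mixture whose means have norm $r\sqrt d\le1$.

**Simulating observations.** We represent the noise as a random revelation of coordinates, as Duc et al. (2014) do for noisy leakage. Let $x_j\sim\mathcal N(ry_j,1)$. The law of $a_j=|x_j|$ does not depend on $y_j$. Given $a_j$, the sign of $x_j$ equals $y_j$ with probability $(1+\tanh(ra_j))/2$. An observation from $p_G$ can therefore be generated as follows.

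1. Draw $a_1,\dots,a_d$ independently from the law of $|\mathcal N(r,1)|$.
2. Put each $j$ in a set $S$ independently with probability $\tanh(ra_j)$.
3. Draw $y_S$ from the marginal of $\nu'$. Set $x_j=a_jy_j$ for $j\in S$, and give the other $a_j$ independent uniform signs.

By Proposition 1, the third step needs no solution when $|S|\le t$. The events $\{j\in S\}$ are independent, and each has probability at most $r\,\mathbb Ea_j\le2r$. Thus
$$\mathbb P(|S|>t)\le(2dr)^{t+1}\le\varepsilon^{(t+1)/20}.$$
We can consequently simulate up to $\varepsilon^{-t/20}$ independent observations, with total failure probability at most $1/(2d)$.

**Reading off a solution.** We claim that, if $\mathrm{TV}(p_{\hat G},p_G)\le6\varepsilon$, then with probability at least $1/2$ a draw $\theta\sim\hat G$ is within $r/2$, in every coordinate, of $ry$ for a satisfying assignment $y$.

Fix a constraint. Let $\vartheta\in\mathbb R^j$, $j\le3$, be the coordinates of $\theta$ that it involves, and let $F$ be its set of allowed patterns. The convolution of $e^{-|x|^2/2}$ with the standard Gaussian density on $\mathbb R^j$ is $2^{-j/2}e^{-|\vartheta|^2/4}$. The derivatives of order at most $8$ of this function span the functions $q(\vartheta)e^{-|\vartheta|^2/4}$ with $q$ a polynomial of degree at most $8$.

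Each such function is therefore the Gaussian convolution of a function bounded by a constant times the largest absolute coefficient of $q$. If those coefficients are bounded by an absolute constant, we obtain
$$\Big|\int q(\vartheta)e^{-|\vartheta|^2/4}\,d(\hat G-G)\Big|=O(\varepsilon).\tag{3}$$

First take $q=1$. Since $|\vartheta|^2\le3r^2$ under $G$, we get $\int(1-e^{-|\vartheta|^2/4})\,d\hat G=O(r^2)$. Hence $\hat G(|\vartheta|>1)=O(r^2)$.

Next take $q(\vartheta)=\prod_{y\in F}|\vartheta-ry|^2$. This polynomial is nonnegative and vanishes $G$-almost surely. It is at least $(r/2)^8$ when $\mathrm{dist}(\vartheta,rF)>r/2$. By (3),
$$\hat G\big(|\vartheta|\le1,\ \mathrm{dist}(\vartheta,rF)>r/2\big)=O(\varepsilon r^{-8})=O(r^2).$$

A union bound over the constraints gives a failure probability of $O(dr^2)=O(d^{-3})$. Outside this event, every coordinate of $\theta$ is within $r/2$ of $\pm r$, and the signs satisfy all constraints. This proves the claim for large $N$.

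**The reduction.** Suppose that a semi-proper learner uses at most $\varepsilon^{-t/20}$ observations and time $\tau$. Run it on simulated observations, stopping it if it exceeds either budget. Draw $\theta\sim\hat G$, round it to a sign vector, and accept if this vector satisfies every constraint.

An unsolvable system is never accepted. A solvable one is accepted with probability at least $\frac23\cdot\frac12-\frac1{2d}$. The learner reads at most $\tau$ bits of each coordinate. These bits can be generated with total variation error at most $0.01$ in time $\mathrm{poly}(\tau,d,\log(1/\varepsilon))$. We thus decide (1) within this time, with one-sided error and success probability at least $1/4$.

**Statements 1 and 2.** Suppose that the learner uses at most $(dk/\varepsilon)^b$ observations, for an integer $b\ge1$. Take
$$t=140b,\qquad k=(2d)^t,\qquad\varepsilon=1/k.$$
Condition (2) holds, and $d$, $k$ and $1/\varepsilon$ are polynomial in $N$. In any dimension up to $\varepsilon^{-5}$, the learner uses at most $\varepsilon^{-7b}=\varepsilon^{-t/20}$ observations, so the reduction applies.

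Polynomial running time gives $\mathrm{NP}=\mathrm{RP}$. Running time $\exp((dk/\varepsilon)^{o(1)})$ solves (1) in time $\exp(N^{o(1)})$, which contradicts rETH.

**Statement 3.** A 3-CNF formula on $v$ variables gives a system with $N=O(v^3)$. Take
$$\ell=\lceil N^{1/7}\rceil,\qquad k=2^\ell,\qquad t=\Big\lfloor\frac{\ell}{25\log_2\ell}\Big\rfloor.$$
For large $N$ we have $2d\le216\,\ell^{24}\le\ell^{25}$, so (2) holds with $C=501$.

For a small absolute constant $c$, we have $c\log k/\log\log k\le t/40$. Since $t\to\infty$, any fixed polynomial in a dimension up to $\varepsilon^{-5}$ is eventually at most $\varepsilon^{-t/40}$. The learner's running time, and hence its sample size, is then at most
$$\varepsilon^{-t/20}=2^{O(\ell^2)}=2^{o(v)}.$$
The reduction contradicts rETH.

**Spherical components with arbitrary variances.** Append $D=\lceil\varepsilon^{-4}\rceil$ independent standard Gaussian coordinates to every observation. The target is still a $k$-mixture, in dimension $d+D\le\varepsilon^{-5}$. With the parameters chosen for statement 1 or 3, the learner runs in time at most $\varepsilon^{-t/20}$, so it lists at most that many components. Assume that its output is $\varepsilon$-accurate.

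Let $\delta=\varepsilon/d$, and call a component *narrow* if its variance is at most $1-\delta$. In the last $D$ coordinates, consider the ball of squared radius $(1-\delta)D$ around the mean of a narrow component. That component gives the ball probability at least $\mathbb P(\chi^2_D\le D)\ge1/2$. A standard Gaussian gives it probability at most
$$\mathbb P\big(\chi_D^2\le(1-\delta)D\big)\le e^{-\delta^2D/4}\le e^{-1/(4\varepsilon)},$$
because a centred ball has the largest Gaussian measure among balls of its radius.

Since $t\le d\le\varepsilon^{-1/20}$, the union of these balls has target probability at most $\varepsilon$ for large $N$. Its fitted probability is then at most $2\varepsilon$. The narrow components therefore have total weight at most $4\varepsilon$.

Now keep the first $d$ coordinates and raise every variance below one to one. A component that is not narrow moves by at most $d\delta=\varepsilon$ in total variation. The result is thus within $6\varepsilon$ of $p_G$. All its variances are at least one, so it equals $p_{\hat G}$ for a distribution $\hat G$ that is easy to sample. The rest of the reduction is unchanged. ∎

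## Appendix B. Proof of Theorem 2

Call a list an *$r$-cover* if it contains a point within $r$ of every heavy mean. Let $r_0=C_0\sqrt{\log(k/w)}$, where $C_0$ is a large absolute constant, and let $n(r)=\lceil w^{-1}\log(kr)\rceil$. For $r\ge r_0$, a sample of size $n(r)$ contains an observation from every heavy component, except with probability at most $1/r$.

**Initialisation.** Take $r=\max(r_0,10\sqrt{kd})$, and let the list consist of $n(r)$ observations. Apply Markov's inequality to the first observation from each heavy component. It shows that the list is an $r$-cover, except with probability at most $1/r_0+0.01$.

**Coarse scales.** While $r>r_0$, do the following.

1. Apply Algorithm 1 with radius $r$ to each point of the list, $\lceil\alpha^{-1}\log(kr)\rceil$ times independently. Call the resulting list $\mathcal C'$.
2. Draw $n(r)$ fresh observations. For each, keep its nearest neighbour in $\mathcal C'$. These points form the new list.
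3. Replace $r$ by $3r/4$.

Suppose that a round starts with an $r$-cover. By Proposition 4, $\mathcal C'$ is an $(r/2)$-cover, except with probability at most $1/r$. Its size is at most $(k/w)^{O(1)}(\log r)^2$.

Fix a heavy mean $\mu$ and a point $c^*\in\mathcal C'$ within $r/2$ of it. Let $x=\mu+Z$ be the first fresh observation from this component. Except with probability $|\mathcal C'|e^{-r^2/128}$, we have
$$\langle Z,c-c^*\rangle\le\frac r8\,|c-c^*|\qquad\text{for all }c\in\mathcal C'.$$
For $C_0$ large and $r\ge r_0$, this failure probability is at most $1/(kr)$. If $c$ is the nearest neighbour of $x$, then
$$|c-\mu|^2-|c^*-\mu|^2\le2\langle Z,c-c^*\rangle\le\frac r4\big(|c-\mu|+|c^*-\mu|\big).$$
Hence $|c-\mu|\le|c^*-\mu|+r/4\le3r/4$.

The round therefore produces a $(3r/4)$-cover, except with probability at most $3/r$. These probabilities sum to at most $12/r_0$. For $C_0$ large, we reach an $r_0$-cover with probability at least $0.95$. There are $O(\log(kd))$ rounds, and each takes time $\mathrm{poly}(d,k,1/w)$.

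**Fine scales.** Let $s=\max(0,\lceil\log_2(r_0/\rho)\rceil)$. From each point of the list, run $\lceil\alpha^{-s}\log(20k)\rceil$ independent chains of $s$ halving steps, with radii $r_0,r_0/2,\dots$. Output all the endpoints.

A chain that starts within $r_0$ of a heavy mean ends within $\rho$ of it with probability at least $\alpha^s$. Every heavy mean is therefore reached, except with probability at most $0.05$.

All radii used in these chains exceed $\rho$, and $\alpha^{-s}\le(2+r_0/\rho)^{O(\log k)}$. Proposition 4 now gives the stated running time. ∎

## Appendix C. Proof of Theorem 3

Write the target as $p=\sum_{i=1}^k\pi_i\varphi_{\mu_i}$, and set
$$\gamma=\varepsilon^2/100,\qquad\delta=\gamma^2/121,\qquad w=\delta/k.$$
Apply Theorem 2 with $\rho=\delta$, and assume that it succeeds. It returns a list $\mathcal C$, of some size $M$, within the announced time. The remaining steps take time $\mathrm{poly}(M,d,k,1/\varepsilon)$.

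Let $v_i=w\lfloor\pi_i/w\rfloor$, which is zero unless $\mu_i$ is heavy. Let $c_i$ be a point of $\mathcal C$ nearest to $\mu_i$, and put $q=\sum_{i=1}^kv_i\varphi_{c_i}$. Since $\|\varphi_c-\varphi_\mu\|_1\le|c-\mu|$, we have
$$\int q\le1,\qquad\|p-q\|_1\le2\delta.$$
The function $q$ is used only in the analysis.

**Fitting the weights.** We use online gradient ascent (Zinkevich, 2003) on the probability simplex indexed by $\mathcal C$. Take $n=\lceil2M^2/\delta^4\rceil$ fresh observations $x_1,\dots,x_n$, and let $\lambda_1$ be uniform. At step $j$, define
$$f_j=\sum_{c\in\mathcal C}\Big((1-\delta)\lambda_{j,c}+\frac\delta M\Big)\varphi_c,\qquad b_j=\Big(\frac{\varphi_c(x_j)}{f_j(x_j)}\Big)_{c\in\mathcal C}.$$
Let $\lambda_{j+1}$ be the Euclidean projection of $\lambda_j+hb_j$ onto the simplex, where $h=\delta\sqrt{2/n}/M$.

We have $|b_j|\le M/\delta$ and $\langle b_j,\lambda_j\rangle\le1/(1-\delta)$. For any $\lambda$ in the simplex, expanding $|\lambda_{j+1}-\lambda|^2\le|\lambda_j+hb_j-\lambda|^2$ and summing gives
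$$\sum_{j=1}^n\langle b_j,\lambda-\lambda_j\rangle\le\frac1h+\frac{hnM^2}{2\delta^2}\le n\delta.$$
Choosing $\lambda$ to dominate the weights of $q$ yields
$$\frac1n\sum_{j=1}^n\frac{q(x_j)}{f_j(x_j)}\le1+3\delta.$$

Let $f=n^{-1}\sum_jf_j$. The observation $x_j$ is independent of $f_j$, and $y\mapsto1/y$ is convex. Hence $\mathbb E\int pq/f\le1+3\delta$. The function $m=\min(p,q)$ satisfies $m^2\le pq$ and $\int m\ge1-2\delta$, so
$$\mathbb E\|m-f\|_1^2\le\mathbb E\int\frac{(m-f)^2}{f}\le(1+3\delta)-2(1-2\delta)+1=7\delta.$$
With probability at least $0.9$, both $\|f-p\|_1$ and $\|f-q\|_1$ are at most $\sqrt{70\delta}+2\delta\le\gamma$. Assume that this holds.

**Reducing the number of components.** For an integrable function $g\ge0$, define
$$\Psi(g)=\int(\sqrt f-\sqrt g)^2=1+\int g-2\int\sqrt{fg}.$$
Then $\Psi(q)\le\|f-q\|_1\le\gamma$. Also, $\Psi(g)\le1$ implies $\int g\le4$.

Let $a=1-\gamma/k$, and start from $g=0$. At each step, replace $g$ by a function that minimises $\Psi$, up to an error $\gamma^2/k$, among the candidates
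$$ag+\gamma v\varphi_c,\qquad c\in\mathcal C,\quad v\in w\mathbb Z\cap[0,1].$$

To analyse a step, suppose that $\Psi(g)\le1$, and consider the $k$ candidates $g_i=ag+\gamma v_i\varphi_{c_i}$. Concavity of the square root gives, pointwise,
$$\sum_{i=1}^k(\sqrt{g_i}-\sqrt{ag})\ge\sqrt{ag+\gamma q}-\sqrt{ag}\ge\sqrt{g+\gamma q}-\sqrt g.$$
By the Cauchy–Schwarz inequality,
$$\sqrt{g+\gamma q}\ge\frac{\sqrt g+\gamma\sqrt q}{\sqrt{1+\gamma}}\ge\Big(1-\frac\gamma2\Big)(\sqrt g+\gamma\sqrt q).$$
Together with $\sqrt a\ge1-\gamma/(2k)-\gamma^2/(2k^2)$, these inequalities imply
$$\frac1k\sum_{i=1}^k\sqrt{g_i}\ge a\sqrt g+\frac\gamma k\sqrt q-\frac{\gamma^2}{2k}(\sqrt g+\sqrt q).$$
Multiply by $\sqrt f$ and integrate. Using $k^{-1}\sum_ig_i=ag+(\gamma/k)q$, we obtain
$$\frac1k\sum_{i=1}^k\Psi(g_i)\le a\Psi(g)+\frac\gamma k\Psi(q)+\frac{3\gamma^2}k.$$

The next iterate $g'$ therefore satisfies $\Psi(g')\le a\Psi(g)+5\gamma^2/k$. Since $5\gamma\le1$, the condition $\Psi\le1$ is preserved. After $\lceil(k/\gamma)\log(1/\gamma)\rceil$ steps we have $\Psi(g)\le6\gamma$. Each step adds at most one component, which gives the announced count.

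The values of $\Psi$ can be estimated by sampling from the known mixture $f$. Indeed, for a candidate $g'$,
$$\int\sqrt{fg'}=\mathbb E_f\sqrt{g'/f},$$
and the variable on the right has second moment $\int g'\le5$. By Chebyshev's inequality and a union bound, polynomially many draws make every estimate of $\Psi$ accurate to $\gamma^2/(2k)$, with probability at least $0.9$.

**The output.** Return $\hat p=g/\int g$. By the Cauchy–Schwarz inequality, $\|f-g\|_1\le3\sqrt{\Psi(g)}\le8\sqrt\gamma$. Normalising $g$ at most doubles this distance. Therefore
$$\mathrm{TV}(p,\hat p)\le\frac\gamma2+8\sqrt\gamma\le\varepsilon.$$
The three stages fail with total probability at most $0.3$. ∎
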